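# Asymptotic theory for the Peaks-Over-Threshold posterior under a fixed prior: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Peaks Over Threshold (POT) method the Generalised Pareto scale drifts with the threshold. For a non-zero extreme value index, existing Bayesian theory therefore uses scale priors that are improper or that move with the sample. We ask which priors can be chosen once and for all. We consider indices above $-1/2$, and products of a regular shape density with an arbitrary locally finite measure on the log-scale. We characterise those that give consistency for all intermediate sequences and all distributions in the domains of attraction covered by the shape prior. The shape must be bounded above, and the log-scale prior must be locally doubling. Under the second-order condition, the Bernstein–von Mises theorem holds universally if and only if the shape is bounded above and the logarithm of the log-scale density has vanishing mean oscillation. For distributions with a sufficiently small logarithmic modulus of continuity, boundedness is replaced by an explicit balance between the two prior tails. Rounded Fréchet data show that the available global theorems on the likelihood and the posterior need an additional hypothesis, and we supply one. We also find exact consistency thresholds for Gamma and log-normal scale priors.

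## 1 Introduction

### 1.1 Statistical model and the problem of the prior

The POT method fits a Generalised Pareto (GP) distribution, with shape $\gamma$ and scale $\sigma$, to the $k$ excesses over the $(k+1)$th largest of $n$ observations. The shape targets a fixed number, the extreme value index $\gamma_0$. The scale targets a quantity $a(n/k)$ that tends to infinity if $\gamma_0>0$ and to zero if $\gamma_0<0$.

Dombry, Padoan and Rizzelli (2023), hereafter DPR, developed the asymptotic theory of the resulting posterior. Their Condition 2(a.1) keeps the prior mass near $a(n/k)$ bounded away from zero. When $\gamma_0\ne0$ this excludes every fixed proper prior. The same framework underlies the predictive theory of Padoan and Rizzelli (2025), and Padoan and Rizzelli (2024) use data-dependent priors for block maxima. An analyst who writes down a probability distribution before seeing the data is thus not covered.

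The difficulty is global. The target moves into the tail of the prior, and the posterior may prefer a distant region of larger prior mass. The GP likelihood resists this only weakly. Underestimating the scale by a factor $e^r$ costs about $\log r$ per observation, provided the shape can grow to about $r$.

### 1.2 Objectives and contributions

Within the class of product priors described in Section 2.1, our contributions are the following.

(i) We bound the log-likelihood on the whole parameter space. The bound for unbounded shapes depends on an index $\kappa(F)$, which measures near-ties in the tail and vanishes for the usual smooth models. The global maximum likelihood estimator (MLE) is consistent if $\kappa(F)<1$ and can fail if $\kappa(F)=1$.

(ii) We characterise the priors that are consistent throughout each class $\{\kappa(F)\le\kappa\}$, $0\le\kappa\le\infty$. We do the same for the Bernstein–von Mises (BvM) property when $\kappa<1$ or $\kappa=\infty$. Valid proper priors exist in every case.

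(iii) We show that the second-order condition alone does not imply the global conclusions stated by DPR.

(iv) For classical scale priors, we determine how many excesses a given distribution requires.

Local likelihood theory for the POT method is due to Drees, Ferreira and de Haan (2004), Zhou (2009) and DPR. Northrop and Attalides (2016) study posterior propriety for a fixed sample. Fernández and Steel (1999) showed, in Student models, that ties can destroy a posterior. The use of very heavy tails to resolve conflicts about a scale parameter appears in Andrade and O'Hagan (2006) and Desgagné (2013), for a fixed sample size. The weights arising in our BvM theorem were studied by Sarason (1975) and Korey (1998). We know of no earlier characterisation of the fixed priors that are asymptotically valid for the POT method.

### 1.3 Workflow

Section 2 gives the likelihood bounds and the characterisations. Section 3 treats classical priors. The supplement contains all proofs.

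## 2 The Peaks-Over-Threshold approach with a fixed prior

### 2.1 Background

Let $Y_1,\dots,Y_n$ be i.i.d. with distribution $F$ and tail quantile function $U(t)=F^{\leftarrow}(1-1/t)$. We always assume $F\in\mathcal D(G_{\gamma_0})$ with $\gamma_0>-1/2$. That is, for a positive function $a$,
$$\frac{U(tx)-U(t)}{a(t)}\to\frac{x^{\gamma_0}-1}{\gamma_0},\qquad x>0,\quad t\to\infty .$$
The sequence $k=k(n)$ is intermediate: $k\to\infty$ and $k/n\to0$. Where stated, we add the second-order condition used by DPR.

**Condition 1.** There is a function $A(t)\to0$ of constant sign, with $|A|$ regularly varying of index $\rho\le0$, such that $\sqrt kA(n/k)\to\lambda\in\mathbb R$ and
$$\frac1{A(t)}\left\{\frac{U(tx)-U(t)}{a(t)}-\frac{x^{\gamma_0}-1}{\gamma_0}\right\}\to\int_1^xv^{\gamma_0-1}\int_1^vu^{\rho-1}\,du\,dv .$$

Near-ties are measured by the joint upper limit
$$\kappa(F)=\limsup_{t\to\infty,\ x\downarrow0}\ \log(1/x)\;t\,\mathbb P\{U(t)\le Y_1\le U(t)+a(t)x\}\in[0,\infty].$$
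If $F$ has a density $f$ with $t\,a(t)f(U(t))$ eventually bounded, as under the von Mises condition, then $\kappa(F)=0$. Atoms arbitrarily far in the tail give $\kappa(F)=\infty$.

By Rényi's representation we may take $Y_{n-k,n}=U(T_n)$ and write the excesses as $X_i=U(T_ne^{E_i})-U(T_n)$. Here $1/T_n\sim\mathrm{Beta}(k+1,n-k)$, and $E_1,\dots,E_k$ are i.i.d. standard exponential and independent of $T_n$. Put
$$a_n=\begin{cases}a(T_n),&\gamma_0\ge0,\\ |\gamma_0|\{U(\infty)-U(T_n)\},&\gamma_0<0,\end{cases}\qquad s_n^*=\log a_n,\qquad s_n=\log a(n/k).$$
Then $s_n^*-s_n\to0$ in probability. Let $\mathbb P_k$ be the empirical law of the $z_i=X_i/a_n$. We use the coordinates $\theta=(\gamma,h)$, with $\gamma>-1/2$ and $h=\log(\sigma/a_n)$. The empirical log-likelihood process is
$$L_n(\theta)=\mathbb P_k\ell_\theta,\qquad \ell_\theta(z)=-h-(1+1/\gamma)\log(1+\gamma ze^{-h}),$$
where $\ell_\theta=-\infty$ if $1+\gamma ze^{-h}\le0$. Note that $L_n\le-h$. We write $\theta_0=(\gamma_0,0)$, $I$ for the Fisher information at $\theta_0$, and $B(\varepsilon)=\{|\gamma-\gamma_0|<\varepsilon,\ |h|<\varepsilon\}$.

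The prior is $\pi(\gamma)\,d\gamma\,\mu(ds)$, where $s=\log\sigma$. It depends neither on $n$ nor on the data. Throughout we assume the following.

- The density $\pi$ is positive and continuous on $(-1/2,\gamma^*)$ and zero elsewhere, where $0<\gamma^*\le\infty$. As in DPR, it is integrable on $(-1/2,0)$ and bounded on $(0,\infty)$.
- The measure $\mu$ is non-zero and locally finite on $\mathbb R$.

Statements about the posterior $\Pi_n$ always concern $\gamma_0<\gamma^*$. We set $\Pi_n=0$ if the posterior cannot be normalised. It is *consistent* if $\Pi_n(B(\varepsilon))\to1$ in probability for every $\varepsilon>0$.

We abbreviate "with probability tending to one" to w.h.p. The letters $c,C$ denote positive constants that may change from line to line, and $x_\pm=\max(\pm x,0)$.

### 2.2 Empirical log-likelihood process asymptotics

We begin with local properties. Part (c) below is essentially in DPR, who also prove (a) for $\gamma_0>0$ under Condition 1. We give an independent proof.

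**Proposition 2.1.** *There are $\varepsilon_0,c,C>0$ with the following properties.*

*(a) W.h.p., the Hessian of $L_n$ in the variables $(\gamma,e^h)$ has eigenvalues at most $-c$ at every point of $B(\varepsilon_0)$ where $L_n$ is finite.*

*(b) For every small $\delta>0$, w.h.p. $L_n\ge L_n(\theta_0)-C\delta^2$ on $Q_\delta=[\gamma_0+2\delta,\gamma_0+3\delta]\times[-2\delta,2\delta]$.*

*(c) Under Condition 1, w.h.p. $L_n$ has a unique maximiser $\hat\theta_n$ on $B(\varepsilon_0)$, and $\hat\theta_n-\theta_0=O_{\mathbb P}(k^{-1/2})$. The process $k\{L_n(\hat\theta_n+x/\sqrt k)-L_n(\hat\theta_n)\}$ converges in probability to $-x^\top Ix/2$, uniformly on compact sets. W.h.p. it is at most $-c|x|^2$ whenever $\hat\theta_n+x/\sqrt k\in B(\varepsilon_0)$.*

Away from $\theta_0$, the likelihood is governed by
$$\Psi(\theta)=h_++\frac{h_-}{\bar\gamma}+\log\bar\gamma,\qquad\bar\gamma=\max(\gamma,1).$$

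**Theorem 2.2.** *(a) For all $\varepsilon>0$ and $0<G<\infty$ there is $c>0$ such that, w.h.p.,*
$$L_n(\theta)-L_n(\theta_0)\le-c\{1+\Psi(\theta)\}\qquad\text{for all }\theta\notin B(\varepsilon)\text{ with }\gamma\le G.$$
*If $\kappa(F)<1$, one may take $G=\infty$.*

*(b) For every $g>0$ there is $C$ such that, w.h.p., $L_n(\theta)\ge-C\{1+\Psi(\theta)\}$ for all $\theta$ with $\gamma\ge g$.*

**Corollary 2.3.** *If $\kappa(F)<1$, then for every intermediate sequence the likelihood has w.h.p. a unique global maximiser, and this maximiser is consistent. The conclusion fails for some intermediate sequence and some absolutely continuous $F\in\mathcal D(G_0)$ with $\kappa(F)=1$.*

### 2.3 Asymptotic theory of the posterior distribution

Let $W(s)=\mu([s-1,s+1])$. Three properties of the prior enter the results.

**Condition 2.**

**(D)** (Local doubling) For every $\varepsilon>0$ there is $C$ such that $W(s)\le C\mu([s-\varepsilon,s+\varepsilon])$ for all $s$.

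**(T)** (Tail balance) There is $C$ such that, for all $s\in\mathbb R$, $r\ge0$ and $g\ge1$,
$$W(s-r)\int_g^{2g}\pi(\gamma)\,d\gamma\le C\,g^Ce^{Cr/g}\,W(s).$$

**(V)** (Vanishing mean oscillation) $\mu$ has a density $e^{-\phi}$ with $\phi$ locally integrable. Writing $\phi_J$ for the mean of $\phi$ on an interval $J$,
$$\lim_{\delta\downarrow0}\ \sup_{|J|\le\delta}\frac1{|J|}\int_J|\phi-\phi_J|=0 .$$

Property (V) holds whenever $\phi$ is uniformly continuous, and it implies (D). If $\gamma^*<\infty$, then (D) implies (T).

**Theorem 2.4** (Consistency). *Fix $\kappa\in[0,\infty]$. The posterior is consistent for every $F$ with $\kappa(F)\le\kappa$ and every intermediate sequence if and only if*

- *(D) and (T) hold, in the case $\kappa<1$;*
- *(D) holds and $\gamma^*<\infty$, in the case $\kappa\ge1$.*

One might hope that Condition 1 removes the need to bound the shape. It does not.

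**Theorem 2.5** (Rounded data). *Let $\mathbb P(Y'\le y)=\exp(-y^{-2/3})$ for $y>0$, and let $k=\lfloor n^{5/8}\rfloor$. Suppose that (D) holds and $\gamma^*=\infty$.*

*(a) The law of $\lceil Y'\rceil$ satisfies Condition 1 with $\gamma_0=3/2$, $\rho=-1$ and $\lambda=0$. W.h.p. the likelihood is unbounded and the posterior is improper.*

*(b) There is a distribution with a $C^\infty$ density, depending on $\pi$ and satisfying Condition 1 with the same constants, such that for every finite $G>0$, in probability,*
$$\sup_\theta L_n-\sup_{\gamma\le G}L_n\to\infty\qquad\text{and}\qquad\Pi_n(\gamma\le G)\to0 .$$

**Remark.** Theorem 2.5 applies to the uniform, maximal data information and Jeffreys priors, for which $\mu$ is Lebesgue measure. Hence Theorem 2.4, Corollary 2.5 and Theorem 2.8 of DPR (arXiv numbering) do not hold under their stated assumptions alone. Their local likelihood results are unaffected. Under the extra hypothesis $\kappa(F)<1$, our Corollary 2.3 restores the conclusion on the global MLE, and the next theorem restores the BvM conclusion for these three priors.

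We say that the *BvM property* holds if the posterior law of $\sqrt k(\theta-\hat\theta_n)$ converges to $\mathcal N(0,I^{-1})$ in total variation, in probability.

**Theorem 2.6** (Bernstein–von Mises). *Fix $\kappa\in[0,1)\cup\{\infty\}$. The BvM property holds for every pair $(F,k)$ satisfying Condition 1 and $\kappa(F)\le\kappa$ if and only if*

- *(V) and (T) hold, in the case $\kappa<1$;*
- *(V) holds and $\gamma^*<\infty$, in the case $\kappa=\infty$.*

We do not characterise the BvM property for $1\le\kappa<\infty$.

**Example** (Bounded shape). A half-Cauchy prior on $\sigma$ has $\phi(s)=\log\cosh s$ up to a constant, so it satisfies (V). Together with a uniform prior on a bounded interval $(-1/2,\gamma^*)$, it is a fixed proper prior that is always consistent and has the BvM property under Condition 1. Gamma, inverse Gamma and log-normal priors violate (D), because $W$ decays faster than exponentially in at least one direction.

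**Example** (Unbounded shape). Suppose $\gamma^*=\infty$.

- If $\pi$ decays at most polynomially, (T) is equivalent to $W(s-r)\le C(1+r)^CW(s)$. Take $g=1+r$ for necessity, and use $1+r\le ge^{r/g}$ for sufficiency.
- The sufficiency argument applies to every $\pi$. Thus a Cauchy prior on $\log\sigma$ always satisfies (V) and (T).
- If $-\log\pi(\gamma)\asymp\gamma^p$ for some $p>0$, (T) is equivalent to $W(s-r)\le C\exp(Cr^{p/(p+1)})W(s)$. Take $g=1+r^{1/(p+1)}$ for necessity, and use Young's inequality for sufficiency. A normal shape prior gives the exponent $2/3$.
- For any $\pi$, (D) and (T) give $W(r)\ge c_ge^{-Cr/g}$ for all $r\ge0$ and $g\ge1$. So no prior with a finite positive moment of $\sigma$ is universally consistent, even over $\{\kappa(F)=0\}$.

## 3 Classical priors

A prior that is not universally valid may still work for a given $F$ and $k$. Suppose that $\mu$ is a probability measure with density $e^{-\phi}$, where $\phi\in C^2$ and
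$$0\le\phi''\le C(1+|\phi'|).\tag{1}$$
This covers Gamma, inverse Gamma, Weibull, log-normal and half-Cauchy priors on $\sigma$. Put $d_n=\phi'(s_n)$.

**Theorem 3.1.** *(a) Consistency requires $d_n=o(k)$. Under Condition 1, the BvM property requires $d_n=o(\sqrt k)$.*

*(b) Each requirement is also sufficient if $\gamma^*<\infty$. The same is true if $\kappa(F)<1$ and $\phi(s_n)-\inf_{s\le s_n}\phi(s)=O(1+|d_n|)$.*

*(c) If $d_n/k\to+\infty$, then $\Pi_n(\gamma\le G)\to0$ in probability for every $G<\gamma^*$.*

**Example** (Gamma prior). Here $\phi(s)=be^s-\alpha s$ up to a constant, and the last condition in (b) holds automatically. Assume $\gamma^*<\infty$ or $\kappa(F)<1$. Consistency is then equivalent to $a(n/k)=o(k)$. Under Condition 1, the BvM property is equivalent to $a(n/k)=o(\sqrt k)$.

Condition 1 forces $k=O(A(n/k)^{-2})$, while $a$ is regularly varying of index $\gamma_0$. So if $\gamma_0>|\rho|$, the BvM property fails for every sequence that Condition 1 allows. If $\gamma_0>2|\rho|$, the posterior of the shape moves to the upper end of its support along every such sequence.

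For a log-normal scale prior and an unbounded shape, the local criterion $d_n=o(k)$ is no longer enough.

**Theorem 3.2.** *Let $\mu$ be normal with variance $v$. Let $\gamma^*=\infty$, with $\pi(\gamma)\ge e^{-C\gamma^2}$ for large $\gamma$. Assume $\gamma_0>0$ and $\kappa(F)=0$, and put $\tau_n=2vk\log(s_n)/s_n^2$.*

- *If $\liminf\tau_n>1$, the posterior is consistent.*
- *If $\limsup\tau_n<1$, then $\Pi_n(\gamma\le G)\to0$ in probability for every finite $G$.*

Since $s_n\sim\gamma_0\log(n/k)$, the posterior of the shape jumps from infinity to $\gamma_0$ at
$$k\sim\frac{\gamma_0^2\log^2n}{2v\log\log n}.$$

## Supplement: proofs

Convergence of random quantities is in probability.

### S.1 Proof of Proposition 2.1

**Derivative bounds.** In this subsection we write $\sigma=e^h$ and differentiate in $(\gamma,\sigma)$. We have
$$\ell_\theta(z)=-\log(\sigma+\gamma z)-\Lambda(z),\qquad\Lambda(z)=\int_0^z\frac{dx}{\sigma+\gamma x}.$$
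Fix a unit vector $\zeta$ with $\zeta_1\ge0$, and regard $f=(\zeta_1x+\zeta_2)/(\sigma+\gamma x)$ as a function of $\Lambda(x)$. It solves $f'=\zeta_1-\gamma f$, so it is monotone. With $y=\Lambda(z)$,
$$\begin{aligned}\partial_\zeta\ell&=\int_0^yf-f(y)=-f(0)+\int_0^y\{(1+\gamma)f-\zeta_1\},\\ \partial^2_\zeta\ell&=f(y)^2-2\int_0^yf^2=f(0)^2+2\int_0^yf\{\zeta_1-(1+\gamma)f\}.\end{aligned}\tag{S1}$$
While $0<f<\zeta_1/(1+\gamma)$ we have $f'\ge\zeta_1/(1+\gamma_+)$. So $f$ stays in this range for a time at most $2$. The last integrand in (S1) is positive only in this range, where it is at most $1/2$. For $\zeta=(1,0)$ we have $f>0$ on $(0,y]$, so $(1+\gamma)f-1$ is negative only in this range. Therefore, on the whole support,
$$\partial_\gamma\ell\ge-2,\qquad\partial_\zeta^2\ell\le\sigma^{-2}+2.\tag{S2}$$

**Laws of large numbers.** Let $y_i=\Lambda(z_i)$, computed at $\theta_0$. Then $y_i-E_i\to0$ uniformly over bounded $E_i$. Fix $\eta>0$. For large $T_n$, Potter's bounds (de Haan and Ferreira, 2006, Proposition B.1.9 and Theorem B.2.18) give
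$$|y_i-E_i|\le\eta(1+E_i)\quad(\gamma_0\ne0),\qquad y_i\le Ce^{\eta E_i}\quad(\gamma_0=0).\tag{S3}$$
Consider the convex set
$$\mathcal R_n=\{(\gamma,\sigma):\ \sigma+\gamma x\ge(1+\gamma_0x)/2\ \text{ for }0\le x\le\max_iz_i\}.$$
On $\mathcal R_n$, (S1) yields
$$|\partial_\zeta^2\ell(z_i)|\le\frac{4(1+z_i)^2}{(1+\gamma_0z_i)^2}+16\int_0^{z_i}\frac{(1+x)^2\,dx}{(1+\gamma_0x)^3}\le C(1+y_i)^3e^{2(\gamma_0)_-y_i}.$$
Since $\gamma_0>-1/2$, (S3) bounds this by $Ce^{bE_i}$ for some $b<1$. An envelope of the same form bounds $|\nabla\ell_{\theta_0}(z_i)|^2$, $|\ell_{\theta_0}(z_i)|$ and $\log(1+z_i)$.

Split each average at $E_i\le M$, apply the law of large numbers, and let $M\to\infty$. With $Z$ a unit-scale GP variable of shape $\gamma_0$, this gives
$$L_n(\theta_0)\to\mathbb E\ell_{\theta_0}(Z),\qquad\nabla L_n(\theta_0)\to0,\qquad\mathbb P_k\log(1+z)\le C\ \text{ w.h.p.}\tag{S4}$$
It also shows that $\|\nabla^2L_n\|\le C$ on $\mathcal R_n$ w.h.p., and that $\nabla^2L_n\to-I$ uniformly on $\mathcal R_n\cap B(\varepsilon_n)$ for any $\varepsilon_n\to0$.

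**Part (a).** By (S2), the terms with $E_i>M$ contribute at most $Ce^{-M}$ to $\partial^2_\zeta L_n$, w.h.p. Take $M$ large and then $\varepsilon_0$ small. The contribution of the remaining terms is then as close to $-\zeta^\top I\zeta$ as we wish, uniformly on $B(\varepsilon_0)$.

**Part (b).** For small $\delta$ we have $Q_\delta\subset\mathcal R_n$. This is immediate if $\gamma_0\ge0$. If $\gamma_0<0$, it suffices to check the defining inequality at $x=0$ and at $x=1/|\gamma_0|>2$. Taylor's formula and (S4) now give the claim.

**Part (c).** Under Condition 1, the uniform second-order inequality (de Haan and Ferreira, 2006, Theorem 2.3.6) gives, uniformly in $i$,
$$z_i=E_i+O(A(T_n)e^{\eta E_i})\quad(\gamma_0=0),\qquad 1+\gamma_0z_i=e^{\gamma_0E_i}\{1+O(A(T_n)e^{\eta E_i})\}\quad(\gamma_0\neq0).$$
For $\gamma_0<0$ this follows by subtracting the inequality at $x=e^{E_i}$ from its limit as $x\to\infty$. Together with (S3), and since $\eta$ is arbitrary, we obtain $|y_i-E_i|\le C|A(T_n)|e^{\eta E_i}$.

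By (S1), the score at $\theta_0$ has $y$-derivative bounded by $C(1+y)e^{(\gamma_0)_-y}$. It has mean zero when $y$ is standard exponential. So, given $T_n$, the vector $\nabla L_n(\theta_0)$ has mean $O(A(T_n))$ and variance $O(1/k)$. Hence it is $O_{\mathbb P}(k^{-1/2})$.

The set where $L_n$ is finite is convex in $(\gamma,\sigma)$. Part (a) therefore gives the existence, uniqueness and rate of $\hat\theta_n$, and the quadratic upper bound. Finally, $B(M/\sqrt k)\subset\mathcal R_n$ w.h.p. for each $M$, because (S3) and $\gamma_0>-1/2$ give
$$\max_i\frac{1+z_i}{1+\gamma_0z_i}=o_{\mathbb P}(\sqrt k).$$
The expansion follows from the convergence of the Hessian. ∎

### S.2 Proof of Theorem 2.2

All bounds below hold w.h.p., simultaneously in $\theta$.

**Bounded shapes.** By (S2), $L_n(\gamma,h)\le L_n(G,h)+2G+1$ for $\gamma\le G$. For any $\eta'>0$, a fraction at least $1-\eta'$ of the $z_i$ exceeds a positive constant. So $\mathbb P_k\log(1+Gze^{h_-})\ge(1-\eta')h_--C$. Combined with $L_n\le-h$, this gives, for any $\eta>0$,
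$$L_n(\theta)\le C-h_+-(1/G-\eta)h_-,\qquad\gamma\le G.\tag{S5}$$

**Large shapes.** Let $\kappa(F)<\kappa_1<\kappa_2<1$. Put $R_i=(\log z_i)_-$ and $H_k(r)=k^{-1}\sum_i\min(R_i,r)$. Given a large $T_n$, the $R_i$ are i.i.d. with $\mathbb P(R_i>x\mid T_n)\le\kappa_1/x$ for all $x\ge x_0$. Hence $\max_iR_i\le k\log k$ w.h.p.

For $r\ge1$, $H_k(r)$ has conditional mean at most $C+\kappa_1\log r$ and conditional variance at most $Cr/k$. By Chebyshev's inequality, the probability that $H_k(2^j)$ exceeds its mean by $1+\eta j$ for some $1\le2^j\le2k\log k$ is at most
$$\sum_j\frac{C2^j}{k(1+\eta j)^2}=O(1/\log k).$$
The function $H_k$ is non-decreasing and is constant beyond $\max_iR_i$. Taking $\eta$ small, we get $H_k(r)\le C+\kappa_2\log(1+r)$ for all $r\ge0$.

Let $\gamma\ge1$ and $r=\log\gamma-h$, so that
$$L_n(\theta)=r-\log\gamma-(1+1/\gamma)\,\mathbb P_k\log(1+e^rz).\tag{S6}$$
If $r\ge0$, then $\mathbb P_k\log(1+e^rz)\ge r-H_k(r)\ge r/2-C$. Hence
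$$L_n(\theta)\le C-\log\gamma+\kappa_2\log(1+r)-r/(2\gamma).$$
Using $\log(1+r)\le\log\gamma+\log(1+r/\gamma)$ and $r\ge h_-$, we obtain
$$L_n(\theta)\le C-(1-\kappa_2)\log\gamma-\frac{h_-}{4\gamma},\qquad\gamma\ge1.\tag{S7}$$
If $r<0$, (S7) follows directly from $L_n\le-h<-\log\gamma$.

**Part (a).** For $h\ge0$, average (S7) with $L_n\le-h$. Together with (S5), this shows $L_n\le C-c\Psi$ on the stated range. By (S4), the claim follows on $\{\Psi>M\}$ for large $M$.

On the compact set $K=\{\Psi\le M,\ \gamma\ge-1/2\}\setminus B(\varepsilon)$ we use Wald's argument. The map $(\theta,z)\mapsto\ell_\theta(z)$ is upper semicontinuous and bounded above on $K\times[0,\infty)$, and $\mathbb P_k$ converges weakly to the law of $Z$. Thus
$$\sup_KL_n\le\max_K\mathbb E\ell_\theta(Z)+o_{\mathbb P}(1).$$
By identifiability the maximum is smaller than $\mathbb E\ell_{\theta_0}(Z)$, which proves (a). The same argument gives
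$$\sup_{B(\varepsilon)}L_n\le L_n(\theta_0)+o_{\mathbb P}(1).\tag{S8}$$

**Part (b).** For $\gamma>0$ we have $\log(1+\gamma ze^{-h})\le\log\bar\gamma+h_-+\log(1+z)$. So (S4) gives
$$L_n(\theta)\ge-h_+-h_-/\gamma-(1+1/\gamma)(C+\log\bar\gamma),\tag{S9}$$
which implies (b). ∎

### S.3 Two constructions and proof of Corollary 2.3

Given increasing sequences $k_j$ and $n_j$ with $n_j/k_j\to\infty$, we obtain an intermediate sequence by setting $k(n)=k_j$ for $n_j\le n<n_{j+1}$. The first lemma places the scale wherever the prior behaves badly.

**Lemma S.1.** *Let $x_j\in\mathbb R$ and let $k_j\to\infty$ be integers. There is a pair $(F,k)$ satisfying Condition 1, with $\gamma_0=\lambda=\kappa(F)=0$, such that along a subsequence of $j$ there are $n_j\to\infty$ with $k(n_j)=k_j$ and $s^*_{n_j}=x_j+o_{\mathbb P}(k_j^{-1/2})$.*

*Proof.* Perturb the $x_j$ by $o(k_j^{-1/2})$ to make them distinct. Pass to a subsequence along which both $k_j$ and $x_j$ are strictly monotone. We treat $x_j\uparrow x_\infty\le\infty$; the decreasing case is symmetric.

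Choose a positive continuous function $p$ on $[x_1,x_\infty)$, tending to zero at $x_\infty$, so small that $\nu(x)=\int_x^{x_\infty}p$ satisfies $\nu(x_j)\le1/k_j$. Solve $\xi'=\nu(\xi)$ with $\xi(0)=x_1$. Since $(\log\xi')'=-p(\xi)$, the solution is global and increases to $x_\infty$. Moreover $\xi'\downarrow0$, and $\xi'(u+r)/\xi'(u)\to1$ locally uniformly in $r$.

Set
$$U(e^u)=\int_0^ue^{\xi},\qquad a(e^u)=e^{\xi(u)},\qquad A(e^u)=\xi'(u).$$
Then $\{U(e^{u+r})-U(e^u)\}/a(e^u)-r\sim A(e^u)r^2/2$, which is the second-order relation with $\gamma_0=\rho=0$. The density of $F$ satisfies $t\,a(t)f(U(t))=1$, so $\kappa(F)=0$.

Let $\xi(u_j)=x_j$ and $n_j=\lceil k_je^{u_j}\rceil$. For $n_j\le n<n_{j+1}$ we have $\sqrt kA(n/k)\le k_j^{-1/2}$. Finally $\log T_{n_j}-u_j\to0$, so $s_{n_j}^*-x_j=o_{\mathbb P}(1/k_j)$. ∎

**Lemma S.2.** *There are an absolutely continuous $F\in\mathcal D(G_0)$ with $a\equiv1$ and $\kappa(F)=1$, numbers $p_j\downarrow0$, and non-degenerate compact rectangles $K_j\subset(0,\infty)\times\mathbb R$ with the following property. For each fixed $j$, $\mathbb P(\inf_{K_j}L_n\ge2)\to1$ as $k\to\infty$ with $n=\lceil k/p_j\rceil$.*

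*Proof.* For $j\ge2$ let $b_j(x)=(1+1/j)/\log(1/x)$ on $(0,e^{-j}]$. Extend $b_j$ continuously by zero to the left and by a constant to the right. It is concave on $[0,\infty)$. Define
$$-\log\{1-F(y)\}=y+\sum_{j\ge2}b_j(y-j),\qquad y\ge0 .$$
Since $\sup b_j\to0$, we have $F\in\mathcal D(G_0)$ with $a\equiv1$. A short interval meets at most one of the intervals $[j,j+e^{-j}]$. By concavity, the increment of $b_j$ over an interval of length $x$ is at most $b_j(x)$, with equality for $[0,x]$. Hence $\kappa(F)=1$.

Let $p_j=1-F(j)$, let $Z_j$ be the excess over $j$, and put $R=(\log Z_j)_-$. For $x\ge j$ we have $\mathbb P(R>x)\ge1-e^{-(1+1/j)/x}$. So $\mathbb E\min(R,r)\ge(1+1/j)\log r-O(1)$ as $r\to\infty$. Also
$$\log(1+e^rZ_j)\le r-\min(R,r)+\log(2+2Z_j).$$
Take $\gamma=r$ and $h=\log r-r$ in the population version of (S6). Then
$$\mathbb E\ell_\theta(Z_j)\ge j^{-1}\log r-O(1)\to\infty .$$
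By continuity, $\mathbb E\ell_\theta(Z_j)\ge3$ on some rectangle $K_j$. In the stated limit $Y_{n-k,n}\to j$. For $\theta\in K_j$ the function $\ell_\theta$ is uniformly Lipschitz in $z$. The uniform law of large numbers therefore gives $L_n\to\mathbb E\ell_\theta(Z_j)$ uniformly on $K_j$. ∎

*Proof of Corollary 2.3.* Let $\kappa(F)<1$. Theorem 2.2(a) and upper semicontinuity show that w.h.p. a global maximiser exists and every such maximiser lies in $B(\varepsilon)$. Proposition 2.1(a) gives uniqueness.

For the second claim use Lemma S.2, with $k_j$ so large that the probability there exceeds $1-1/j$. Since $L_n\le1$ on $B(1)$, w.h.p. no global maximiser lies in $B(1)$ along $n_j=\lceil k_j/p_j\rceil$. ∎

### S.4 Proof of Theorem 2.4

**Sufficiency.** Property (D) with $\varepsilon=1/2$ gives $W(s')\le CW(s)$ for $|s-s'|\le1/2$. Hence $W>0$ and
$$C^{-1}e^{-C|h|}\le W(s+h)/W(s)\le Ce^{C|h|}.\tag{S10}$$
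In particular (T) holds if $\gamma^*<\infty$. So in both cases of the theorem (D) and (T) hold, and Theorem 2.2(a) applies on the whole support of the prior.

We claim that, for some constant $k_0$,
$$\int e^{-k_0\Psi(\gamma,h)}\pi(\gamma)\,d\gamma\,\mu(s+dh)\le CW(s)\qquad\text{for all }s.\tag{S11}$$
The part $\gamma\le1$ is controlled by (S10). Cover the rest by the cells $[2^i,2^{i+1}]\times[j-1,j+1]$, with $i\ge0$ and $j\in\mathbb Z$.

- For $j\ge0$, the cell has prior mass at most $C2^ie^{Cj}W(s)$, and on it $\Psi\ge j-1+i\log2$.
- For $j<0$, (T) bounds its mass by $C2^{Ci}e^{C|j|2^{-i}}W(s)$, and on it $\Psi\ge(|j|-1)2^{-i-1}+i\log2$.

For large $k_0$, the sum over $j$ is at most a constant times $2^{(C+1-k_0)i}W(s)$. This is summable in $i$, which proves (S11).

By Theorem 2.2(a) and (S11), the prior integral of $e^{k\{L_n-L_n(\theta_0)\}}$ outside $B(\varepsilon)$ is w.h.p. at most $Ce^{-ck}W(s_n^*)$. The integral over $B(\varepsilon)$ is finite. By Proposition 2.1(b) and (D), the integral over $Q_\delta$ is at least $c_\delta e^{-Ck\delta^2}W(s_n^*)$. Taking $\delta$ small proves consistency.

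**Necessity of (D).** If (D) fails, there are $\varepsilon\in(0,1/2)$ and points $x_j$ with
$$W(x_j)>e^{j^2}\mu([x_j-\varepsilon,x_j+\varepsilon]).$$
Apply Lemma S.1 with $k_j=j$, and fix a non-degenerate compact interval $J\subset(0,\gamma^*)$. By Theorem 2.2(b), w.h.p. $L_{n_j}\ge-C$ when $\gamma\in J$ and $|\log\sigma-x_j|\le1$. On $B(\varepsilon/2)$ we have $L_{n_j}\le1$. Hence w.h.p. $\Pi_{n_j}(B(\varepsilon/2))\le Ce^{Cj-j^2}\to0$.

**Necessity of (T).** If (T) fails, there are $x_j$, $r_j\ge0$ and $g_j\ge1$ with
$$W(x_j-r_j)\int_{g_j}^{2g_j}\pi>e^{j^2\psi_j}W(x_j),\qquad\psi_j=1+\log g_j+r_j/g_j .$$
Apply Lemma S.1 with $k_j=j$. By Theorem 2.2(b), w.h.p. $L_{n_j}\ge-C\psi_j$ when $\gamma\in[g_j,2g_j]$ and $|\log\sigma-x_j+r_j|\le1$. Hence w.h.p. $\Pi_{n_j}(B(1/4))\le Ce^{(Cj-j^2)\psi_j}\to0$.

**Necessity of $\gamma^*<\infty$ when $\kappa\ge1$.** Suppose that (D) holds and $\gamma^*=\infty$. Each rectangle $K_j$ of Lemma S.2 then has positive prior mass. On the event in that lemma, $\Pi_n(B(1/4))\le C_je^{-k}$. Choosing $k_j$ large enough gives $\Pi_{n_j}(B(1/4))\to0$. ∎

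### S.5 Proof of Theorem 2.5

For (b), replace the atom of $\lceil Y'\rceil$ at each integer $m$ by a smooth bump of the same mass on $[m,m+e^{-S_m}]$, where
$$S_m=m^2+\max_{1\le j\le m^2}\Big|\log\int_j^{2j}\pi\Big| .$$
In both (a) and (b), $U(t)=t^{3/2}-\frac34t^{1/2}+O(1)$. So the second-order relation holds with $a(t)=\frac32t^{3/2}-\frac38t^{1/2}$ and $A(t)=1/(4t)$. Moreover $\sqrt kA(n/k)\asymp n^{-1/16}\to0$.

**The number of near-ties diverges.** Let $m=\lfloor Y_{n-k,n}\rfloor$, which is w.h.p. of order $n^{9/16}$. Let $N$ be the number of the top $k$ observations with integer part $m$.

On the axis $u=\log t$, near $\log(n/k)$, the integer part of $U$ changes at points whose spacing is of order $n^{-9/16}$. The variable $\log T_n$ is within $O_{\mathbb P}(k^{-1/2})$ of $\log(n/k)$. Its density is log-concave with variance asymptotic to $1/k$, and is therefore at most $C\sqrt k$. So, for fixed $M$ and $M'$, the probability that $\log T_n$ is both within $M'/\sqrt k$ of $\log(n/k)$ and within $M/k$ of a change point is $O(n^{9/16}/k)\to0$. Thus w.h.p. $N\ge\#\{i:E_i\le M/k\}$. This count is asymptotically Poisson with mean $M$, and $M$ is arbitrary, so $N\to\infty$.

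**A second mode.** In case (b) put $S=S_m$. In case (a) let $S>0$ be arbitrary. Either way, at least $N$ of the $z_i$ are at most $e^{-S}$. Consider $K=[k,2k]\times[-S-2,-S]$, on which $r=\log\gamma-h$ lies between $S$ and $S+2+\log(2k)$.

Those $N$ points satisfy $\log(1+e^rz_i)\le r-S+1$. The others satisfy $\log(1+e^rz_i)\le r+\log(1+z_i)$. By (S4) and (S6),
$$kL_n\ge(N-1)S-Ck\log k\qquad\text{on }K .$$
By (S10), the prior mass of $K$ is at least $ce^{-CS}W(s_n^*)\int_k^{2k}\pi$.

In case (a), let $S\to\infty$ on the event $N>C+1$. The likelihood is unbounded and its prior integral is infinite.

In case (b), w.h.p. $S\ge k\log k$ and $\int_k^{2k}\pi\ge e^{-S}$. So $\inf_KL_n\to\infty$, and the prior integral of $e^{kL_n}$ over $K$ is at least $e^{(N-C)S}W(s_n^*)$. On $\{\gamma\le G\}$, (S5) and (S10) bound $L_n$ by $C$ and the corresponding integral by $e^{Ck}W(s^*_n)$. Both claims follow. ∎

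### S.6 Proof of Theorem 2.6

For an interval $J$, let $\omega(J)$ be the total variation distance between $\mu(\cdot\cap J)/\mu(J)$ and the uniform law on $J$. Put $\omega(J)=1$ if $\mu(J)=0$. We first show that (V) is equivalent to
$$\lim_{\delta\downarrow0}\ \sup_{|J|\le\delta}\omega(J)=0.\tag{S12}$$

Under (V), the John–Nirenberg (1961) inequality gives $|J|^{-1}\int_Je^{|\phi-\phi_J|}\to1$ uniformly as $|J|\to0$. This implies (S12).

Conversely, assume (S12). By the differentiation theorem, $\omega(J)\to1$ as $J$ shrinks symmetrically to a typical point of the singular part of $\mu$. So $\mu$ has a density. The same holds at a density point of the zero set of this density, so it has the form $e^{-\phi}$. Given $\eta>0$, (S12) shows that on every short enough interval $\phi$ is within $\eta$ of a constant, outside a set of relative measure at most $1/4$. By the John–Strömberg theorem (Strömberg, 1979), this property on all subintervals of $J$ bounds the mean oscillation on $J$ by $C\eta$. Hence (V) holds.

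Under (S12), adjacent short intervals of equal length have mass ratio at most $2$. So (V) implies (D).

**Lemma S.3.** *Assume Condition 1.*

*(a) Let $J_n$ be intervals with $\sqrt k|J_n|\to1$, at distance $O_{\mathbb P}(k^{-1/2})$ from $s_n^*$. If the BvM property holds, then $\omega(J_n)\to0$. This also applies along subsequences.*

*(b) Suppose that the posterior is consistent and that, for each $M$, $\omega(J)\to0$ uniformly over $J\subset[s_n-1,s_n+1]$ with $|J|\le M/\sqrt k$. Then the BvM property holds.*

*Proof.* Use the coordinates $x=\sqrt k(\theta-\hat\theta_n)$, and let $\mu_n$ be the image of $\mu$ on the $x_2$-axis. By Proposition 2.1(c) and the continuity of $\pi$, the posterior is proportional to
$$\{1+o_{\mathbb P}(1)\}\,e^{-x^\top Ix/2}\,dx_1\,\mu_n(dx_2),\tag{S13}$$
uniformly on compact sets.

(a) Condition on $\{0\le x_1\le1,\ \log\sigma\in J_n\}$. On this rectangle the Gaussian density is bounded above, and bounded away from zero in probability. The conditioned posterior therefore approaches the conditioned Gaussian law in total variation. Dividing both by the Gaussian density and using (S13) gives $\omega(J_n)\to0$.

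(b) Normalise so that $\mu_n([0,1])=1$. Then $\mu_n$ tends to Lebesgue measure in total variation on compact sets. For small $\varepsilon$, also $\mu_n([j,j+1])\le2^{|j|}$ throughout the range corresponding to $B(\varepsilon)$. By the quadratic bound of Proposition 2.1(c), the part of $B(\varepsilon)$ with $|x|>M$ has posterior mass at most $C\sum_{j\ge M-1}j2^je^{-cj^2}$, w.h.p. This vanishes as $M\to\infty$. The complement of $B(\varepsilon)$ is negligible by consistency, and (S13) completes the proof. ∎

Sufficiency in Theorem 2.6 now follows from Theorem 2.4, (S12) and Lemma S.3(b).

For necessity, suppose first that (S12) fails. Choose intervals $J_j$ with $|J_j|\to0$ and $\omega(J_j)\ge c$. Lemma S.1, with $x_j\in J_j$ and $k_j=\lceil|J_j|^{-2}\rceil$, then contradicts Lemma S.3(a). So (V) is necessary.

The BvM property implies consistency, and the counterexample for (T) in Section S.4 satisfies Condition 1 with $\kappa(F)=0$. So (T) is necessary. When $\kappa=\infty$, Theorem 2.5 shows that $\gamma^*<\infty$ is necessary. ∎

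### S.7 Proofs of Theorems 3.1 and 3.2

Write $w_n(h)=e^{-\phi(s_n^*+h)}$. We use three facts.

First, by (1), $1+|\phi'|$ changes by at most a factor $e^{C|h|}$ over a distance $|h|$. So $1+|\phi'(s_n^*+h)|\asymp1+|d_n|$ for bounded $h$. If $|d_n|\to\infty$, the signs of $\phi'(s_n^*+h)$ and $d_n$ agree.

Second, $\int e^{-3\Psi}\pi(\gamma)\,d\gamma\,dh<\infty$. Since $w_n$ is bounded, Theorem 2.2(a) shows in particular that the posterior is w.h.p. proper if $\gamma^*<\infty$ or $\kappa(F)<1$.

Third, fix $0<G<G_1<G_2<\gamma^*$. By (S5) and (S9), there is $M>0$ such that w.h.p. $L_n(\gamma',h)\ge L_n(\gamma,h)+1$ whenever $\gamma\le G$, $\gamma'\in[G_1,G_2]$ and $h\le-M$. Since the prior is a product, it follows that w.h.p.
$$\Pi_n(\gamma\le G,\ h\le-M)\le Ce^{-k}.\tag{S14}$$

*Proof of Theorem 3.1.* (a) Suppose $|d_n|\ge bk$ along a subsequence, with $b>0$. Consider the part of $Q_\delta$ where $-\operatorname{sign}(d_n)h\in[\delta,2\delta]$. There $w_n\ge e^{cbk\delta}\sup_{|h|\le\delta/2}w_n$. Proposition 2.1(b) and (S8) give, w.h.p.,
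$$\Pi_n(B(\delta/2))\le C_\delta\exp\{k(C\delta^2-cb\delta)\}.$$
This tends to zero for small $\delta$, so consistency fails.

Next suppose $|d_n|\ge b\sqrt k$ along a subsequence. The masses of the two halves of $[s_n^*,s_n^*+k^{-1/2}]$ then have ratio bounded away from one. By Lemma S.3(a) the BvM property fails.

(b) Convexity of $\phi$ gives $w_n(h)/w_n(0)\le e^{C(1+|d_n|)|h|}$. If $\gamma^*<\infty$, then $|h|\le C\Psi$ on the support of the prior. Under the other assumption, the ratio is at most $e^{C(1+|d_n|)}$ for $h\le0$. In both cases
$$w_n(h)/w_n(0)\le\exp\{C(1+|d_n|)(1+\Psi)\}.$$
Let $d_n=o(k)$. By Theorem 2.2(a), the prior integral of $e^{k\{L_n-L_n(\theta_0)\}}$ outside $B(\varepsilon)$ is at most $Ce^{-ck}w_n(0)$. Over $Q_\delta$ it is at least $e^{-Ck\delta^2-o(k)}w_n(0)$. This proves consistency. If $d_n=o(\sqrt k)$, Lemma S.3(b) applies, because $\omega(J)\le C|J|\sup_J|\phi'|$.

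(c) We may assume $G>0$. By (S14) it remains to treat $\{\gamma\le G,\ h>-M\}$. There $w_n$ is decreasing and $L_n\le-h$, so
$$\int_{\gamma\le G,\ h>-M}e^{kL_n}\pi\,w_n\,d\gamma\,dh\le Ce^{kM}w_n(-M).\tag{S15}$$
By (S9), the same integral over $[G_1,G_2]\times[-M-2,-M-1]$ is at least $e^{cd_n-Ck}w_n(-M)$. The ratio tends to zero. ∎

*Proof of Theorem 3.2.* Here $s_n\to\infty$ and $d_n\asymp s_n$.

Suppose $\liminf\tau_n>1$. Put $\mathcal L_n(\theta)=k\{L_n(\theta_0)-L_n(\theta)\}$ and $\Delta_n(h)=\log\{w_n(h)/w_n(0)\}$. Then
$$\Delta_n(h)\le\min\big\{Cs_nh_-,\ (1+o_{\mathbb P}(1))\,s_n^2/(2v)\big\}.$$
Since $\kappa(F)=0$, (S5) and (S7) give $L_n\le C-(1-\eta)\log(1+h_-)$ everywhere, for any $\eta\in(0,1)$.

If $h_->s_n/\log^2s_n$, it follows that $\mathcal L_n\ge(1-2\eta)k\log s_n$. For small $\eta$ this gives $\Delta_n\le(1-\eta)\mathcal L_n$. If $h_-\le s_n/\log^2s_n$, then $\Delta_n\le o(k)$, and the same inequality holds outside $B(\varepsilon)$ by Theorem 2.2(a). Therefore
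$$e^{\Delta_n-\mathcal L_n}\le e^{-c\eta k(1+\Psi)}\qquad\text{outside }B(\varepsilon).$$
Since $d_n=o(k)$, comparison with $Q_\delta$ gives consistency as in Theorem 3.1(b).

Suppose now $\limsup\tau_n<1$, so that $k=o(s_n^2)$. The bound (S15) still holds, and its right-hand side is $\exp\{-(1+o_{\mathbb P}(1))s_n^2/(2v)\}$.

Consider the rectangle $0\le\log\sigma\le1$, $g\le\gamma\le g+1$, where $g=s_n/\sqrt{\log s_n}$. Its prior mass is at least $e^{-o(s_n^2)}$. On it, (S9) gives $L_n\ge-(1+o(1))\log s_n$. So the prior integral of $e^{kL_n}$ over the rectangle is at least $\exp\{-(\tau_n+o(1))s_n^2/(2v)\}$. This dominates (S15), and (S14) completes the proof. ∎
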